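# Fully Enforcing Minimum-Cost Multicast: Budget-Balanced Cost Sharing with Price of Anarchy One

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li and Williamson showed that shadow prices make a minimum-cost coded multicast flow stable against infinitesimal selfish flows. They asked whether some cost allocation makes *every* stable flow optimal. We show that fixed prices cannot do so, and that load-dependent prices can. For any directed network with linear costs and no capacity limits, we construct from its shadow prices, in polynomial time, a rule whose Nash flows are exactly the minimum-cost flows. Each edge observes only its own flows, always recovers its cost exactly, and never quotes more than its unit cost. The rule is continuous except at zero load, although its slope may be exponential in the network size. The exception is unavoidable under these requirements. An arbitrarily small subsidy, paid only out of equilibrium, removes it and makes projection dynamics converge exponentially to an optimum. In capacitated networks, the Nash flows are again exactly the optimal flows if taxes are added, or without taxes if the agents are price-taking receivers. The uncapacitated result extends to power-law costs with a common exponent.

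**Index Terms**—Multicast, network coding, cost sharing, price of anarchy.

## 1 Introduction

In the min-cost multicast problem, a sender delivers common data to several receivers at a target rate and pays for the bandwidth used on each edge. With network coding, it suffices to set up a separate flow of that rate to each receiver [1]. These flows share bandwidth: the load on an edge is the largest of them rather than their sum. The problem is therefore a linear program [2].

When flows choose their own routes, the outcome depends on how edge costs are divided. Li and Williamson [3] proved that the shadow prices of the linear program *enforce* every optimal flow. That is, the flow is a Nash equilibrium, its payments cover each edge exactly, and no price exceeds the unit cost of the edge. The same prices may also support expensive equilibria, at which the payments no longer cover the cost. Whether some allocation has price of anarchy one was left open in [3, Section 4.5]. The known guarantees for all equilibria of this game [4], [5] replace the maximum on each edge by an $L_p$ norm, and approach the true optimum only as $p\to\infty$.

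In this paper, we answer the question for the exact cost. We first show that fixed prices which stabilize the optimum may admit equilibria costing $k-1$ times as much, where $k$ is the number of receivers. We then let each edge adjust its shadow prices according to the flows it carries. Our main result, Theorem 2, states that in uncapacitated networks with linear costs, the Nash flows of the resulting rule are exactly the optimal flows. Budget balance and fairness hold at every flow, and the prices are continuous at every nonzero load. At an optimal flow the rule charges the shadow prices, so the enforcement theorem of [3] is included.

The difficulty lies in having continuity and budget balance together. Continuity is what justifies the assumption that an infinitesimal agent cannot move prices. However, a continuous balanced rule that splits an edge between two receivers must sometimes quote prices that add up to more than the unit cost. Such prices are not dual feasible, so duality no longer certifies that an equilibrium is optimal. We keep this excess proportional to the amount of cost moved toward the heavier users of the edge. We then find a rerouting direction along which the moved cost always outweighs the excess.

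We also prove that the rule has to depend on the costs elsewhere in the network, and that continuity at zero load cannot be added. A variant with an arbitrarily small off-equilibrium subsidy is Lipschitz everywhere, and under it projection dynamics converge from any starting flow. For capacitated networks we obtain the same characterization of equilibria with taxes, and without taxes for price-taking receivers. For uncapacitated networks with power-law costs of a common exponent, we obtain price of anarchy one without the $L_p$ approximation of [4].

Our results have two limitations. The exact guarantee uses a rule whose slope is exponential in the network size, though its description is short. In addition, all agents take posted prices as given.

Section 2 reviews earlier work and Section 3 gives the model. Sections 4 and 5 treat uncapacitated and capacitated networks. Section 6 generalizes the results, Section 7 covers computation and convergence, and Section 8 concludes.

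## 2 Previous Research

Ahlswede et al. [1] characterized the multicast rates achievable with network coding, and Lun et al. [2] developed min-cost multicast algorithms for cooperative networks. Li and Williamson [3] used the dual solution as a cost allocation for selfish flows, adding taxes when capacities bind. Their work is the starting point of ours. Dual prices also underlie tolls for multicommodity flows [6], and Harks [7] characterizes enforcement by fixed prices in a general class of resource allocation games. Our prices depend on the load, which Theorem 1 shows to be necessary.

Bhadra et al. [4] gave a local cost sharing rule whose equilibria are optimal for power-law costs when the load is measured by an $L_p$ norm. Ramamoorthy et al. [5] studied this approach with several sources and showed that correlation among the sources can make equilibria inefficient. These rules need no shadow prices, and their guarantee concerns the smoothed cost. Theorem 3 shows that no balanced and fair local rule can always stabilize the true optimum without information about the other edges.

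Sinha and Anastasopoulos [8] designed a mechanism for multicast rate allocation in which all equilibria are efficient. Routes there are fixed, agents announce prices as well as demands, and the budget is balanced at equilibrium. Our agents choose only paths. For players who each choose one path, budget-balanced protocols in directed networks have price of anarchy linear in the number of players [9], [10]. We adapt the standard example behind such bounds [11] in Theorem 3.

Three of our tools are borrowed. The projection (4) below, and the potential in Section 7, are the quadratic augmented Lagrangian treatment of a maximum [12], here with a load-dependent penalty parameter. That method gives continuous prices with the right equilibria, but the prices do not cover the cost out of equilibrium. Lemma 2 uses the sign-compatible directions and determinant bounds familiar from proximity theorems [13]. The convergence proof uses a gradient inequality of Polyak's type [14]. Our contribution is the balanced rule and the proof that balancing creates no new equilibria.

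## 3 Network Model

The network is a directed graph $G=(V,E)$ without loops, with sender $S$, receivers $T_1,\dots,T_k$, and rate $d>0$. Edge $e$ has unit cost $w(e)\ge0$. We write $n=k|E|$.

A *multicast flow* is a vector $f=(f_i(e))\in\mathbb R_+^n$ in which each $f_i$ is an $S\to T_i$ flow of value $d$. Let $F$ be the set of multicast flows. Let $F(c)$ be the subset satisfying $f_i(e)\le c(e)$ for all $i,e$, where capacities may be infinite. We assume that the feasible set is nonempty. The *load vector* of $e$ is $f^e=(f_i(e))_i$, and its *load* is $f(e)=\max_i f_i(e)$. The cost of $f$ is
$$C(f)=\sum_e w(e)f(e),$$
and OPT is the minimum cost of a feasible flow. We use $\langle\cdot,\cdot\rangle$ for the inner product and $\|\cdot\|$ for the Euclidean norm.

A *local rule* gives each edge a function $y^e$ from load vectors to prices. At load vector $z$, a unit of flow to $T_i$ pays $y_i^e(z)$. We write $y(f)\in\mathbb R^n$ for all the prices posted at $f$. Following [3], the rule is *budget balanced* and *fair* at $z$ if, respectively,
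$$\sum_i y_i^e(z)z_i=w(e)\max_i z_i,\qquad 0\le y_i^e(z)\le w(e)\quad\forall i.$$
When no load vector is specified, we require these conditions at all of them. As in [3], idle edges also post prices.

A flow $f\in P$ is *Nash within* a set $P$ if
$$\langle y(f),f\rangle\le\langle y(f),g\rangle\qquad\forall g\in P.\tag{1}$$
For $P=F$ we simply call $f$ a *Nash flow*. For nonnegative prices and flows composed of paths, this says that every used path is a cheapest path to its receiver, which is the equilibrium of infinitesimal agents studied in [3]. For $P=F(c)$, it says that no receiver can lower its bill at the posted prices by rerouting within the capacities.

A rule *fully enforces* min-cost multicast if its Nash flows are exactly the optimal flows. In that case equilibria exist and the price of anarchy is one.

## 4 Uncapacitated Networks

### 4.1 Cost Sharing with Fixed Prices

We first rule out prices that ignore the load. The following network extends the three-receiver example of [3].

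**Theorem 1.** *For each $k\ge3$, there is a network in which every fixed nonnegative price vector admits a nonoptimal Nash flow. If the prices make the optimal flow Nash, they also admit a Nash flow of cost $(k-1)\mathrm{OPT}$.*

**Proof.** Take relays $N_1,\dots,N_k$, edges $S\to N_j$ of cost 1, and edges $N_j\to T_i$ of cost 0 for $i\ne j$. Let $d=1$. The relay loads satisfy $\sum_{j\ne i}m_j\ge1$ for every $i$. Summing these inequalities gives $C(f)\ge k/(k-1)$. Equality holds exactly when every receiver sends $1/(k-1)$ on each of its paths.

Under fixed prices, routing each receiver on one cheapest path gives a Nash flow. No relay reaches every receiver, so this flow costs at least $2>k/(k-1)$. If the optimum is Nash, then all paths to any one receiver have the same price. Routing $T_i$ through $N_{i+1}$, with indices modulo $k$, is then Nash and costs $k$. □

### 4.2 LP Formulation

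For a nonempty polyhedron $P\subseteq\mathbb R_+^n$ of feasible flows, the min-cost problem is
$$\text{Minimize }\sum_e w(e)m(e)\quad\text{subject to}\quad f\in P,\quad m\ge0,\quad f_i(e)\le m(e)\ \ \forall i,e.$$
By LP duality, the last group of constraints has multipliers $y^*$ satisfying
$$y^*\ge0,\qquad \sum_i y_i^*(e)\le w(e)\ \ \forall e,\qquad \min_{f\in P}\langle y^*,f\rangle=\mathrm{OPT}.\tag{2}$$
We call any solution of (2) a vector of *shadow prices for $P$*. In this section $P=F$, and these are the prices of [3].

It is convenient to add a dummy receiver 0 whose flow is always zero. Let $I=\{0,1,\dots,k\}$, and let $\Delta$ be the probability simplex on $I$. For an edge of positive cost, define its *anchor* $\alpha(e)\in\Delta$ by
$$\alpha_i(e)=y_i^*(e)/w(e)\quad(i\ge1),\qquad \alpha_0(e)=1-\sum_{i\ge1}\alpha_i(e).$$
Edges of zero cost charge nothing and are omitted from sums weighted by $w$.

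Every optimal flow $g$ satisfies $\mathrm{OPT}\le\langle y^*,g\rangle\le C(g)=\mathrm{OPT}$. Hence $g$ minimizes $\langle y^*,\cdot\rangle$ over $P$, and on every edge of positive cost,
$$\alpha_i(e)>0\ \Longrightarrow\ g_i(e)=g(e)\qquad\forall i\in I.\tag{3}$$

### 4.3 The Rule and Its Interpretation

The rule has two parameters, $0<\varepsilon\le1/4$ and $\delta\ge0$. Consider an edge with anchor $\alpha$ and load vector $z$, where $z_0=0$. Put
$$m=\max_i z_i,\qquad M=\max(m,\delta),\qquad u_i=\frac{m-z_i}{M},$$
with $u=0$ if $M=0$. We call $u_i$ the *lag* of receiver $i$. Let $q$ be the Euclidean projection of $\alpha-u/\varepsilon$ onto $\Delta$. Explicitly,
$$q_i=\max(0,\ \alpha_i+\lambda-u_i/\varepsilon),\tag{4}$$
where $\lambda$ is chosen so that $\sum_{i\in I}q_i=1$. The *anchored rule* posts
$$y_i^e(z)=w(e)\pi_i,\qquad \pi_i=\frac{q_i}{1-u_i},\tag{5}$$
with $\pi_i=0$ whenever $q_i=0$.

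For $\delta=0$, receiver $i$ pays the fraction $q_i$ of the edge's cost. These fractions start from the shadow prices and shift toward the receivers with larger flows. Formula (5) converts them to unit prices. We measure the shift by
$$\sigma=\tfrac12\sum_{i\in I}|q_i-\alpha_i|\in[0,1].$$

For example, suppose that two receivers split an edge of unit cost equally under $y^*$. Take $\delta=0$ and $z=(1,1-u)$ with $0<u<\varepsilon$. Then $q_1=(1+u/\varepsilon)/2$ and $q_2=(1-u/\varepsilon)/2$, and the prices satisfy $y_1+y_2=1+uy_2>1$. This identity follows from budget balance alone. Thus any continuous balanced rule that charges both receivers at $(1,1)$ violates the dual constraint nearby.

Without continuity the problem would be easy. An edge could post $y^*$ whenever this balances its budget, and otherwise charge only one receiver of largest flow. Such prices are always dual feasible, so all Nash flows are optimal. But they jump at the optimum itself, on every edge paid for by two or more receivers.

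**Lemma 1.** *At every load vector, the following hold.*

1. *If $q_i<\alpha_i$ and $q_j>\alpha_j$, then $z_i<z_j$.*
2. *If $q_i>0$, then $u_i\le2\varepsilon\sigma$.*
3. *We have $q_i\le\pi_i\le1$ and $X:=\sum_{i\in I}(\pi_i-q_i)\le4\varepsilon\sigma$.*
4. *We have $\sum_i\pi_iz_i=m-(M-m)X$.*
5. *We have $\sigma=0$ iff $z_i=m$ for every $i$ with $\alpha_i>0$. In this case $\pi=\alpha$ and $\langle\alpha,z\rangle=m$.*

*Moreover, $\pi$ is Lipschitz in $z$ on any set on which $M$ is bounded away from zero.*

**Proof.** We have $\lambda\ge0$, since otherwise the numbers (4) would sum to less than one. Choose $\ell$ with $z_\ell=m$. Then $q_\ell-\alpha_\ell=\lambda$.

For 1), the hypotheses and (4) give $u_i/\varepsilon>\lambda>u_j/\varepsilon$.

For 2), if $q_i>0$, then
$$u_i/\varepsilon=(q_\ell-\alpha_\ell)+(\alpha_i-q_i),\tag{6}$$
and each term on the right is at most $\sigma$. In particular $u_i\le1/2$, so (5) is well defined.

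For 3), the inequality $\pi_i\ge q_i$ is clear, and equality holds unless $q_i>0$ and $u_i>0$. In that case $i\ne\ell$, so each term on the right of (6) is at most $1-q_i$. Hence $u_i\le1-q_i$ and $\pi_i\le1$. Also, $\pi_i-q_i=q_iu_i/(1-u_i)\le4\varepsilon\sigma q_i$ by 2). Summing gives the bound on $X$.

For 4), use $z_i=m-Mu_i$ and $\pi_iu_i=\pi_i-q_i$ to get $\sum_i\pi_iz_i=m(1+X)-MX$.

For 5), if $u$ vanishes on the support of $\alpha$, then $\lambda=0$ gives $q=\alpha$, and $\pi=\alpha$ follows. The converse follows from 2).

Finally, $u$ is Lipschitz when $M$ is bounded away from zero, projection onto $\Delta$ is Lipschitz, and $\pi_i=q_i/\max(1-u_i,1/2)$. □

### 4.4 Full Enforcement

Given a flow $f$ and an optimal flow $g$, the natural rerouting direction is $g-f$. The differences between its entries may be arbitrarily small compared with the entries themselves. We replace it by a direction with the same order on each edge and with gaps bounded below. Set
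$$\kappa=n3^n,\qquad \varepsilon_0=\frac1{20n\kappa}.$$

**Lemma 2.** *There is a finite set $H\subset[-\kappa,\kappa]^n$ with the following property. For any $f,g\in F$ and $x=g-f$, there is $h\in H$ such that each $h_i$ is a circulation and, with $x_0=h_0=0$, for all $e\in E$ and $i,j\in I$,*
$$\begin{aligned}x_i(e)=x_j(e)&\ \Longrightarrow\ h_i(e)=h_j(e),\\ x_i(e)>x_j(e)&\ \Longrightarrow\ h_i(e)-h_j(e)\ge1.\end{aligned}\tag{7}$$
*If $f,g\in F(c)$, then $f+\eta h$ and $g-\eta h$ lie in $F(c)$ for all small $\eta>0$.*

**Proof.** The circulation equations and (7) define a polyhedron in $\mathbb R^n$. It contains a large multiple of $x$. It contains no line, because comparison with the dummy fixes the sign of every coordinate. It therefore has a vertex $h$. This vertex solves a nonsingular $n\times n$ integer system formed from the constraints, with right-hand side in $\{0,1\}^n$.

The circulation row of a receiver at node $v$ has norm $\sqrt{\deg v}\le2^{\deg(v)/2}$. The product of these upper bounds over all receivers and nodes is $2^n$. Each row from (7) has norm at most $\sqrt2$. By Hadamard's inequality, every minor of the system has absolute value at most $2^{3n/2}\le3^n$. The determinant is a nonzero integer, so Cramer's rule gives $\|h\|_\infty\le n3^n$. There are finitely many systems (7), and we put one vertex of each nonempty polyhedron into $H$.

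Each coordinate of $h$ has the sign of the corresponding coordinate of $g-f$. For small $\eta$, each coordinate of $f+\eta h$ and of $g-\eta h$ thus lies between those of $f$ and $g$. Flow conservation is preserved, which proves the last claim. □

**Lemma 3.** *Let $\varepsilon\le1/(8\kappa)$, and let $f,g,h$ be as in Lemma 2. Suppose that $g$ satisfies (3) on edge $e$. Then, at load vector $f^e$,*
$$\langle q-\alpha,h^e\rangle\le-\sigma,\qquad \langle\pi-\alpha,h^e\rangle\le-\sigma/2.$$

**Proof.** Suppose that $q_i<\alpha_i$ and $q_j>\alpha_j$. Then $\alpha_i>0$, so (3) gives $g_i(e)\ge g_j(e)$. Lemma 1 gives $f_i(e)<f_j(e)$. Hence $x_i(e)>x_j(e)$, and $h_i(e)\ge h_j(e)+1$.

The positive and negative parts of $q-\alpha$ each have total mass $\sigma$, so the first inequality follows. The second follows from $\langle\pi-q,h^e\rangle\le\kappa X\le4\varepsilon\kappa\sigma\le\sigma/2$. □

Write $\sigma_e(f)$ for the shift on edge $e$, and let $R(f)=\sum_ew(e)\sigma_e(f)$. For optimal $g$, summing Lemma 3 over the edges gives
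$$\langle y(f)-y^*,h\rangle\le-R(f)/2.\tag{8}$$
Part 5 of Lemma 1 shows that every optimal flow has $R=0$, and that
$$R(f)=0\ \Longrightarrow\ y(f)=y^*\ \text{ and }\ C(f)=\langle y^*,f\rangle.\tag{9}$$

**Theorem 2.** *Consider an uncapacitated network with linear costs. For any shadow prices $y^*$, any $0<\varepsilon\le\varepsilon_0$, and any $\delta\ge0$, the anchored rule is fair and its Nash flows are exactly the optimal flows. At each of them it posts $y^*$ and is budget balanced. Furthermore:*

1. *If $\delta=0$, the rule is budget balanced at every load vector and locally Lipschitz at every nonzero one.*
2. *If $\delta>0$, the rule is Lipschitz everywhere. It is budget balanced at loads of at least $\delta$. At smaller loads, the deficit on edge $e$ lies between $0$ and $4\varepsilon\delta w(e)$.*

**Proof.** Fairness and statements 1) and 2) follow from Lemma 1.

Let $g$ be optimal. By (9), the rule posts $y^*$ at $g$, and by (3) these prices balance every edge. Since $g$ minimizes $\langle y^*,\cdot\rangle$, it is Nash.

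Conversely, let $f$ be Nash, and take $h$ from Lemma 2. The flow $f+\eta h$ is feasible for small $\eta>0$, so (1) gives $\langle y(f),h\rangle\ge0$. The flow $g-\eta h$ is also feasible, so $\langle y^*,h\rangle\le0$. Together with (8), these give
$$0\le\langle y(f)-y^*,h\rangle\le-R(f)/2.$$
Thus $R(f)=0$. By (9) and (1),
$$C(f)=\langle y^*,f\rangle\le\langle y^*,g\rangle=\mathrm{OPT}.\qquad\square$$

**Corollary 1.** *Every uncapacitated network with linear costs has one fair, budget-balanced local rule, continuous at nonzero loads, that fully enforces min-cost multicast at all rates $d>0$.*

**Proof.** Both $F$ and OPT scale with $d$, so the solutions of (2) do not depend on $d$. Apply Theorem 2 with $\delta=0$. □

### 4.5 Discussions

The two cases of Theorem 2 cannot be merged, and the rule cannot be made independent of the rest of the network.

**Theorem 3.** *The following hold for uncapacitated networks with linear costs.*

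1. *For each $k\ge2$, there is a network in which every rule, local or not, that is continuous, fair, and collects at least $C(f)$ at every flow $f$ has a Nash flow of cost $k\cdot\mathrm{OPT}$.*
2. *Suppose that fair, budget-balanced local rules are assigned to edges without regard to the costs of the other edges. Then in some two-receiver network, no optimal flow is Nash.*

**Proof.** Take an edge $S\to N$ of cost 1, edges $N\to T_i$ of cost 0, and direct edges $S\to T_i$ of cost $b_i$. Let $d=1$.

For 1), let every $b_i=1$, so that $\mathrm{OPT}=1$. Let $f$ use only the direct edges, at cost $k$. Move a small amount of the flow to $T_i$ onto the path through $N$. No edge is shared in the resulting flow, so fairness and cost recovery force $T_i$ to pay unit price 1 on $S\to N$. By continuity, it is quoted the same price at $f$. Its direct price is at most 1. This holds for every $i$, so $f$ is Nash.

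For 2), let $k=2$. At load vector $(1,1)$, the edge $S\to N$ charges some receiver at least $1/2$, say $T_1$. Set $b_1=1/4$ and $b_2=1$. A flow with load vector $z$ on $S\to N$ costs $\max(z_1,z_2)+(1-z_1)/4+(1-z_2)$, which is minimized only at $z=(1,1)$. There the flow to $T_1$ prefers its direct edge, whose price is at most $1/4$. □

The slope of the anchored rule grows as $1/\varepsilon$, and we do not know whether an exponential slope is necessary for full enforcement. Moderate values of $\varepsilon$ still give an approximate guarantee, even with wrong anchors. Take $\delta=0$, any $\varepsilon\le1/4$, and any anchors in $\Delta$. By Lemma 1, the prices on $e$ sum to at most $(1+4\varepsilon)w(e)$. Any Nash flow $f$ and optimal flow $g$ therefore satisfy
$$C(f)=\langle y(f),f\rangle\le\langle y(f),g\rangle\le(1+4\varepsilon)\mathrm{OPT}.$$

## 5 Capacitated Networks

We now let the capacities $c$ be finite. Optimality in this section refers to $F(c)$.

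### 5.1 LP Formulation

Give each constraint $f_i(e)\le c(e)$ its own multiplier $t_i(e)\ge0$. LP duality provides $t$ and $y^*\ge0$ with $\sum_iy_i^*(e)\le w(e)$ and
$$\min_{f\in F}\langle y^*+t,f\rangle-\sum_{i,e}t_i(e)c(e)=\mathrm{OPT}.\tag{10}$$
For every $g\in F(c)$, it follows that
$$\mathrm{OPT}\le\langle y^*,g\rangle+\sum_{i,e}t_i(e)\big(g_i(e)-c(e)\big)\le\langle y^*,g\rangle\le C(g).$$
Equality holds throughout when $g$ is optimal. Thus $y^*$ is a vector of shadow prices for $F(c)$. Moreover, every optimal $g$ minimizes $\langle y^*+t,\cdot\rangle$ over all of $F$ and satisfies
$$t_i(e)>0\ \Longrightarrow\ g_i(e)=c(e).\tag{11}$$

### 5.2 Cost Allocation with Edge Taxes

In [3], an optimum is *strictly* enforced if it stays stable when the capacities are relaxed. We show that all other equilibria can be excluded as well. Let $y$ be the anchored rule built from $y^*$, and add the unit tax
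$$\tau_i^e(f)=\max\big(0,\ t_i(e)+f_i(e)-c(e)\big).$$
The shares $y$ retain the balance and fairness properties of Lemma 1 with respect to the true costs $w$. The tax is a separate, continuous charge.

**Theorem 4.** *Let $0<\varepsilon\le\varepsilon_0$ and $\delta\ge0$. For every $c'\ge c$, the flows that are Nash within $F(c')$ under $y+\tau$ are exactly the optimal flows of $F(c)$. This includes $c'=\infty$, where infinitesimal agents choose paths without regard to capacities.*

**Proof.** An optimal flow $g$ has $y(g)=y^*$ by (9), and $\tau(g)=t$ by feasibility and (11). It is therefore Nash within $F$, and hence within $F(c')$.

Now let $f$ be Nash within $F(c')$, and take $h$ from Lemma 2. As in Theorem 2,
$$\langle y(f)+\tau(f),h\rangle\ge0\ge\langle y^*+t,h\rangle.$$
If $\tau_i^e(f)>t_i(e)$, then $f_i(e)>c(e)\ge g_i(e)$, so $h_i(e)\le-1$. If $\tau_i^e(f)<t_i(e)$, then $t_i(e)>0$ and $f_i(e)<c(e)=g_i(e)$, so $h_i(e)\ge1$. Using (8), we obtain
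$$0\le-R(f)/2-\sum_{i,e}\big|\tau_i^e(f)-t_i(e)\big|.$$
Hence $R(f)=0$ and $\tau(f)=t$. The latter equation implies that $f\in F(c)$ and that $f$ satisfies (11), so $\langle t,f\rangle=\langle t,g\rangle$. The Nash condition and (9) now give $C(f)=\langle y^*,f\rangle\le\langle y^*,g\rangle=\mathrm{OPT}$. □

### 5.3 Enforcement without Taxes

If each receiver routes its own flow and must respect the capacities, the tax can be dropped.

**Theorem 5.** *Let $y^*$ be shadow prices for $F(c)$, let $0<\varepsilon\le\varepsilon_0$, and let $\delta\ge0$. Under the anchored rule alone, a flow is Nash within $F(c)$ iff it is optimal. The fairness, balance, and continuity statements of Theorem 2 hold unchanged.*

**Proof.** Statements (3), (8), and (9) hold for $P=F(c)$. By Lemma 2, the flows $f+\eta h$ and $g-\eta h$ remain in $F(c)$. The proof of Theorem 2 therefore applies with $F(c)$ in place of $F$. □

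### 5.4 Discussions

Theorem 5 lets a receiver reroute several paths at once. If agents move one at a time and are barred from saturated edges, bad equilibria are known to occur [15], and prices cannot always remove them.

For example, take one receiver $T$, paths $S\to A_j\to B_j\to T$ for $j=1,2$, and cross edges $A_1\to B_2$ and $A_2\to B_1$. Let all capacities be 1 and let $d=2$. When the two straight paths are full, every change of path needs an edge saturated by the other path. No single agent can move, however costly the edges $A_j\to B_j$ are.

## 6 Generalization of Results

### 6.1 Nonlinear Edge Costs

We return to uncapacitated networks and let the unit cost be a function $w_e(m)$ of the load. Budget balance and fairness are defined with $w_e(m)$ in place of $w(e)$. We assume that each $w_e$ is continuous, nonnegative, and nondecreasing. We also assume that, for some $\beta\ge1$, each ratio $w_e(m)/m^\beta$ is nonincreasing on $m>0$. Polynomials of degree at most $\beta$ with nonnegative coefficients qualify.

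For unicast traffic, the Nash flows are the minimizers of the potential of Beckmann et al. [16]. Its multicast analogue is
$$B(f)=\sum_e\int_0^{f(e)}w_e(s)\,ds.$$

**Theorem 6.** *Under these assumptions, there is a fair, budget-balanced local rule whose Nash flows are exactly the minimizers of $B$ over $F$. It is continuous at nonzero loads, and continuous everywhere on edges with $w_e(0)=0$.*

**Proof.** A minimizer $g$ exists, because removing cycles does not increase $B$ and leaves all loads at most $d$. Put $w(e)=w_e(g(e))$, and let $C$ be the linear cost with these coefficients.

Loads are convex functions of the flow. For any $f\in F$, we thus have
$$B(g+\eta(f-g))\le B(g)+\eta\big(C(f)-C(g)\big)+o(\eta)\quad\text{as }\eta\downarrow0,$$
so $g$ minimizes $C$. Next,
$$B(f)-B(g)=C(f)-C(g)+\sum_e\int_{g(e)}^{f(e)}\big(w_e(s)-w(e)\big)\,ds.$$
Each integral is nonnegative and vanishes iff $w_e(f(e))=w(e)$. Consequently,
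$$f\text{ minimizes }B\iff f\text{ minimizes }C\text{ and }w_e(f(e))=w(e)\ \ \forall e.\tag{12}$$

Take shadow prices $y^*$ for $C$, with their anchors. Edges with $w_e\equiv0$ charge nothing and can be ignored. On every other edge, the assumptions imply $w_e(m)>0$ for $m>0$. If such an edge has $w(e)=0$, it is idle in every minimizer of $B$, and we give it the anchor with $\alpha_0=1$. Every minimizer of $B$ then satisfies (3) on all these edges.

Post the prices $y_i^e(z)=w_e(m)\pi_i$, with $\delta=0$ and $\varepsilon=\varepsilon_0/\beta$. Lemma 1 gives balance, fairness, and continuity at nonzero loads. If $w_e(0)=0$, fairness also gives continuity at zero. Every minimizer of $B$ has prices $y^*$ and is Nash, by (12).

Conversely, let $f$ be Nash and take $h$ from Lemma 2. Fix an edge, and abbreviate $w=w(e)$ and $W=w_e(f(e))$. We claim that
$$\langle W\pi-w\alpha,h^e\rangle\le-\tfrac12\big(\min(W,w)\,\sigma+|W-w|\big).\tag{13}$$

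Suppose first that $W\le w$. The left side equals $W\langle\pi-\alpha,h^e\rangle-(w-W)\langle\alpha,h^e\rangle$. If $W<w$, then $f(e)<g(e)$, so (3) and (7) give $h_i(e)\ge1$ whenever $\alpha_i>0$. Thus (13) follows from Lemma 3.

Suppose now that $W>w$, so that $r=g(e)/f(e)<1$. The growth assumption and Bernoulli's inequality give $w\ge Wr^\beta\ge W(1-\beta(1-r))$. Let $J=\{i\in I:h_i(e)\ge0\}$. For $i\in J$ we have $f_i(e)\le g(e)$, so $u_i\ge1-r$ and $W-w\le\beta Wu_i$. Part 2 of Lemma 1 then gives
$$(W-w)\sum_{i\in J}q_i\le2\beta\varepsilon W\sigma.$$
Outside $J$ we have $h_i(e)\le-1$. Hence $\langle q,h^e\rangle\le-1+2\kappa\sum_{i\in J}q_i$, and
$$\begin{aligned}\langle W\pi-w\alpha,h^e\rangle&=w\langle q-\alpha,h^e\rangle+(W-w)\langle q,h^e\rangle+W\langle\pi-q,h^e\rangle\\&\le-w\sigma-(W-w)+8\beta\kappa\varepsilon W\sigma.\end{aligned}$$
Since $8\beta\kappa\varepsilon\le1/2$ and $W\sigma\le w\sigma+(W-w)$, this proves (13).

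As in Theorem 2, the left sides of (13) sum to $\langle y(f)-y^*,h\rangle\ge0$. Therefore $W=w$ on every edge, and $\sigma=0$ wherever $w>0$. It follows that $y(f)=y^*$ and $C(f)=\langle y^*,f\rangle\le\langle y^*,g\rangle=C(g)$. By (12), $f$ minimizes $B$. □

**Corollary 2.** *Consider an uncapacitated network in which load $m$ on edge $e$ has total cost $a_em^\gamma$, with $a_e\ge0$ and a common $\gamma\ge1$. Some fair, budget-balanced local rule fully enforces min-cost multicast. If $\gamma>1$, this rule is continuous everywhere.*

**Proof.** Apply Theorem 6 with $w_e(m)=a_em^{\gamma-1}$ and $\beta=\gamma$. The total cost equals $\gamma B$. □

For general polynomial costs with nonnegative coefficients and no constant term, we may instead take $w_e$ to be the marginal cost. Then $B$ is the total cost, and Theorem 6 gives full enforcement. The amount collected beyond the cost is the usual marginal-cost tax [16].

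### 6.2 Rooted Connectivity in Undirected Networks

In the rooted connectivity game of [3], each terminal buys fractional paths of total value $d$ to a root in an undirected graph. The possible edge usages, with or without capacities, form a polytope. The next result covers this game with price-taking terminals.

**Theorem 7.** *For every nonempty polytope $P\subseteq\mathbb R_+^n$, there is $\varepsilon_P>0$ with the following property. For any linear costs, any shadow prices for $P$, any $0<\varepsilon\le\varepsilon_P$, and any $\delta\ge0$, the points that are Nash within $P$ under the anchored rule are exactly the minimizers of $C$ over $P$.*

**Proof.** Write $P=\{f:Af\le b\}$. Classify the vectors $x=g-f$, for $f,g\in P$, by the signs of the entries of $Ax$ and of all differences $x_i(e)-x_j(e)$ with $i,j\in I$. From each of the finitely many classes, choose a representative and scale it to a vector $h$ satisfying (7). Let $\kappa_P\ge1$ bound the absolute values of the entries of these vectors.

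A constraint that is tight at $f$ has a nonpositive entry in $Ax$, and hence in $Ah$. A constraint that is tight at $g$ has a nonnegative entry. Thus $f+\eta h$ and $g-\eta h$ lie in $P$ for small $\eta>0$. The proofs of Lemma 3 and Theorem 2 now apply with $\varepsilon_P=1/(8\kappa_P)$. □

## 7 Algorithm Design

In this section, the network is directed and the costs are linear.

### 7.1 Computing the Rule

For rational input, the multipliers in (2) and (10) come from an edge-based LP of polynomial size. Any optimal dual solution will do. The number $\varepsilon_0$ depends only on $n$ and has $O(n)$ bits. The rules of Theorems 2, 4, and 5 can therefore be constructed in polynomial time.

After this, the edges need not communicate. Each stores its own multipliers and evaluates (4) and (5) in $O(k\log(k+1))$ arithmetic operations, by sorting the numbers $\alpha_i-u_i/\varepsilon$ to find $\lambda$.

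### 7.2 Convergence of Selfish Adjustment

We finally show that myopic adjustment reaches the optimum. Let $P=F(c)$ with $c$ finite. The choice $c\equiv d$ covers uncapacitated networks, since it admits every flow composed of simple paths.

Let $v(f)$ be the Euclidean projection of $-y(f)$ onto the cone of feasible directions of $P$ at $f$. The *projection dynamics* are
$$f'(s)=v(f(s)).\tag{14}$$
Since $P$ is a product over the receivers, each receiver simply moves in the direction of steepest descent for its own current prices. For a Lipschitz vector field on a nonempty closed convex set, every starting point has a unique absolutely continuous trajectory on $[0,\infty)$ that satisfies the projected equation almost everywhere [17], [18]. This applies to (14) when $\delta>0$.

**Theorem 8.** *Fix an instance with finite capacities and shadow prices $y^*$ for $F(c)$. There are constants $A,b>0$ such that the following holds for all $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1$. Under the anchored rule, every trajectory of (14) converges to an optimal flow $f^\infty$, and*
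$$\|f(s)-f^\infty\|\le Ae^{-bs}.$$
*The total deficit of the edges, integrated over all time, is at most $A\delta$.*

**Proof.** Fix an optimal flow $g$. For $f\in P$, take $h$ from Lemma 2 and write $v=v(f)$. Projection onto a convex cone gives $\langle y(f),v\rangle=-\|v\|^2$. Since $h$ is a feasible direction, it also gives $-\langle y(f),h\rangle\le\langle v,h\rangle$. Combining the latter with (8) and $\langle y^*,h\rangle\le0$, we get
$$R(f)/2+|\langle y^*,h\rangle|\le n\kappa\|v\|.\tag{15}$$

*A decreasing potential.* Define
$$\varphi_e(z)=\max_{r\in\Delta}\Big(\langle r,z\rangle-\frac{\varepsilon M}{2}\|r-\alpha\|^2\Big),\qquad \Phi(f)=\sum_ew(e)\varphi_e(f^e).$$
The unique maximizer is the projection of $\alpha+z/(\varepsilon M)$ onto $\Delta$. It equals $q$, because adding a constant to all coordinates does not change this projection. Each $\varphi_e$ is Lipschitz, and
$$\mathrm{OPT}\le\langle y^*,f\rangle\le\Phi(f)\le C(f).\tag{16}$$

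Along a trajectory, $z$, $M$, and $\varphi_e$ are differentiable at almost every time. At such a time, freeze $r$ at the current maximizer $q$. The resulting function of time touches $\varphi_e$ from below, so the two have the same derivative. Hence
$$\frac{d\varphi_e}{ds}=\langle q,z'\rangle-\frac\varepsilon2\|q-\alpha\|^2M'\le\langle\pi,z'\rangle+5\varepsilon\sigma\|v\|.$$
Here we used $X\le4\varepsilon\sigma$, $\|q-\alpha\|^2\le2\sigma$, and $|z_i'|,|M'|\le\|v\|$. Summing over the edges and applying (15) gives
$$\frac{d\Phi}{ds}\le-\|v\|^2+5\varepsilon R(f)\|v\|\le-\tfrac12\|v\|^2.\tag{17}$$

*A gradient inequality.* We next find $K>0$, independent of $\varepsilon$ and $\delta$, such that
$$\Phi(f)-\mathrm{OPT}\le K\|v(f)\|^2\qquad\forall f\in P.\tag{18}$$
Let $\rho>0$ be a lower bound on the nonzero numbers among $w(e)\alpha_i(e)$ and $|\langle y^*,h\rangle|$, $h\in H$. If $2n\kappa\|v\|\ge\rho$, then (18) holds for a suitable $K$, since $\Phi\le\max_PC$.

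Otherwise, (15) gives $\langle y^*,h\rangle=0$ and $R(f)<\rho$. For small $\theta>0$, the vector $\tilde h=h-\theta(g-f)$ consists of circulations and has the same coordinate signs as $h$. Thus $g-\eta\tilde h\in P$ for small $\eta>0$, and $\langle y^*,\tilde h\rangle\le0$. This gives $\langle y^*,f\rangle\le\langle y^*,g\rangle$, so $\langle y^*,f\rangle=\mathrm{OPT}$.

Since $R(f)<\rho$, each $i$ with $\alpha_i>0$ has $q_i\ge\alpha_i-\sigma>0$. By Lemma 1, it has $u_i\le2\varepsilon\sigma$. On each edge of positive cost, we conclude that
$$\varphi_e(z)-\langle\alpha,z\rangle\le\langle q-\alpha,z\rangle=M\langle\alpha-q,u\rangle\le2\varepsilon M\sigma^2.$$
Now $M\le\max(1,\max_ec(e))$ and $\sigma_e(f)\le R(f)/w(e)$. Summing bounds $\Phi(f)-\mathrm{OPT}$ by a constant times $R(f)^2$, and (15) gives (18).

*Convergence.* Let $D(s)=\Phi(f(s))-\mathrm{OPT}$. By (17) and (18), $D(s)\le e^{-s/(2K)}\max_PC$. By (17) and the Cauchy–Schwarz inequality, $\int_s^{s+1}\|v\|\le\sqrt{2D(s)}$. Summing over consecutive unit intervals yields
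$$\int_s^\infty\|v\|\le Ae^{-bs},\qquad b=\frac1{4K},$$
with $A$ independent of $\varepsilon$, $\delta$, and the starting flow. The trajectory therefore converges at the stated rate to a flow $f^\infty$ with $\Phi(f^\infty)=\mathrm{OPT}$.

By (16), we have $\langle y^*,f^\infty\rangle=\mathrm{OPT}$, and $r=\alpha$ attains the maximum defining $\varphi_e$ on every edge of positive cost. Hence $R(f^\infty)=0$, and $f^\infty$ is optimal by (9).

Finally, Lemma 1 and (15) bound the deficit at any time by $4\varepsilon\delta R(f)\le\delta\|v\|$. Its integral is at most $A\delta$. □

## 8 Conclusion

We have answered the price of anarchy question of Li and Williamson. In uncapacitated networks with linear costs, a fair and budget-balanced local rule can make the Nash flows coincide with the minimum-cost multicast flows. In general such a rule has to respond to the load and use information about other edges, and it can be continuous everywhere except at zero load. The construction extends to capacities, with taxes or with price-taking receivers, and to power-law costs with a common exponent.

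Two questions remain. One is whether full enforcement is possible with a slope polynomial in the network size. The other is what can be achieved, with small subsidies, against large receivers who anticipate their own effect on prices.
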